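\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sr}{\mathsf{r}}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\var}{Var}

\title{Necessary and Sufficient Conditions for Exponential\\ Wasserstein Convergence of\\ Coordinate Ascent Variational Inference}
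\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caprio, Corenflos and Power proved that coordinate ascent variational inference contracts in Wasserstein distance under a smoothness condition, a transportation-information inequality, and a small interaction condition. We remove the last assumption and weaken the other two. For Wasserstein distances of order $p\in[1,2]$, a compact self-adjoint operator attached to the fixed point decides whether the sequential, parallel and random-scan algorithms converge locally at an exponential rate, and it gives their exact rates. For cross-Lipschitz potentials we obtain explicit, dimension-free rates and radii. We also prove explicit global rates under a joint transportation-information inequality, which is necessary as well as sufficient when the updates have uniform curvature. In the Ginzburg--Landau model, these results give the exact convergence threshold, which for deep wells is exponentially larger than the one given by the small interaction condition.
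\end{abstract}

\section{Introduction}

Mean-field variational inference approximates a distribution $\pi=e^{-f}$ on $\X^1\times\dots\times\X^M$ by minimising $F(\mu):=\KL(\mu\parallel\pi)$ over product measures $\mu=\mu^1\otimes\dots\otimes\mu^M$. When every factor but the $i$th is frozen, the best choice for that factor is given by the optimality map
\[
T_i\mu\propto\exp\bigl(-\E_{\mu^{-i}}f\bigr).
\]
Coordinate ascent variational inference (CAVI) iterates these maps. One iteration of the \emph{sequential} algorithm updates the factors $1,\dots,M$ in turn. One iteration of the \emph{parallel} algorithm updates them all from the same input. One iteration of the \emph{random-scan} algorithm updates a single, uniformly chosen factor.

Caprio, Corenflos and Power \cite[Theorems 1 and 3--5]{CCP} study these algorithms near a fixed point $\mu_\star$. With $\I$ the relative Fisher information, they assume Fisher-smoothness and a transportation-information inequality:
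\begin{align}
\I(T_i\mu\parallel\mu_\star^i)^{1/2}&\le\sum_{j\ne i}L_{ij}\W_p(\mu^j,\mu_\star^j)&&\text{for $\mu$ near $\mu_\star$},\label{eq:FS}\\
\lambda_i^2\,\W_p^2(\nu,\mu_\star^i)&\le\I(\nu\parallel\mu_\star^i)&&\text{for all $\nu$}.\label{eq:TI}
\end{align}
They prove exponential convergence provided that the matrix $R=(L_{ij}/\lambda_i)$, with zero diagonal, has spectral radius $\rho(R)<1$. This small interaction condition ignores the signs of the interactions. It also charges each block for its worst direction, even if the other blocks barely act on that direction. We determine what should replace it.

\paragraph{Contributions.}
The central object is the operator $K$ on $\bigoplus_iL^2(\mu_\star^i)$ with zero diagonal blocks and
\begin{equation}\label{eq:K}
\langle v,K_{ij}a\rangle=-\E_{\mu_\star}\bigl[f(X)\,v(X^i)\,a(X^j)\bigr]\qquad(i\ne j)
\end{equation}
for bounded centred $v,a$. Put $\kappa:=1-\lambda_{\max}(K)$.

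Our main result, Theorem~\ref{thm:local}, says that the sequential and random-scan algorithms converge locally at an exponential rate \emph{if and only if} $\kappa>0$, and the parallel algorithm if and only if $\|K\|<1$. It also gives the exact rate of each. Under mild local regularity, its hypotheses follow from \eqref{eq:FS} and \eqref{eq:TI} with arbitrary constants and any $p\in[1,2]$. They also hold on discrete spaces, and for exponentially tailed factors, for which \eqref{eq:TI} fails.

Two non-asymptotic results follow for cross-Lipschitz potentials, the class used in \cite{CCP} to verify \eqref{eq:FS} globally. Theorem~\ref{thm:explicit} gives a contraction rate and a radius that depend only on $\kappa$ and $\rho(R)$, however large the latter is. Theorem~\ref{thm:global} gives global rates under a single inequality, implied both by $\rho(R)<1$ and by strong log-concavity. Corollary~\ref{cor:global} shows that this inequality characterises global exponential convergence of sequential CAVI when all updates satisfy \eqref{eq:TI} with a common constant.

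\paragraph{Related works and comparisons.}
The general results we know of give sufficient conditions. Besides \cite{CCP}, Bhattacharya, Pati and Yang \cite{BPY} require a small generalised correlation. Arnese and Lacker \cite{AL}, Lavenant and Zanella \cite{LZ} and, more recently, Power \cite{Power} require log-concavity.

In finite dimensions, linearisation is classical \cite{OR}, and the link between positive definiteness and convergence of Gauss--Seidel is the Ostrowski--Reich theorem \cite{Varga}. Jacobian calculations have been used for several variational algorithms with finitely many parameters \cite{WT,GJM,GBP,Pati}. In particular, Pati \cite{Pati} separates the sequential and parallel schemes in sparse regression. Those arguments do not apply under \eqref{eq:FS} and \eqref{eq:TI}, which supply neither a parametrisation nor a derivative. Moreover, when $p=2$, a small mass placed far away can contribute to $\W_2$ at first order while being invisible to the linearisation. Proposition~\ref{prop:lin} overcomes both difficulties by using the fact that $\log T_i\mu$ is affine in each factor, up to normalisation.

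Our global theorem adapts the error bound method of optimisation \cite{LT,DL}. It uses the projected Fisher information of Lacker \cite{Lacker}, and it compares CAVI with a proximal step, as \cite{LZ} does in the convex case.

\paragraph{Outline.}
Sections~\ref{sec:lin} and~\ref{sec:local} prove the local characterisation. Sections~\ref{sec:explicit} and~\ref{sec:global} contain the non-asymptotic results, and Section~\ref{sec:hyp} verifies the assumptions. Section~\ref{sec:appl} treats examples.

\section{Coordinate Ascent Variational Inference}

\paragraph{Preliminaries.}
Let $M\ge2$ and $p\in[1,2]$. Each $(\X^i,\sd)$ is a complete separable metric space with a $\sigma$-finite reference measure not concentrated at one point, and $f$ is real-valued. Let $\Q$ be the set of products of absolutely continuous probability measures with finite $p$th moments. Write $\Delta g(x,x'):=g(x)-g(x')$. We read the update as
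\begin{equation}\label{eq:update}
\Delta\log T_i\mu\,(x,x')=-\int\bigl[f(x,y)-f(x',y)\bigr]\mu^{-i}(\mathrm{d}y).
\end{equation}
We say that $T_i\mu$ is defined if the integral converges absolutely for almost every $(x,x')$ and \eqref{eq:update} is solved by a positive probability density with finite $p$th moment. Throughout, $\mu_\star\in\Q$ satisfies $T_i\mu_\star=\mu_\star^i$ for all $i$, and $f\in L^1(\mu_\star)$.

Set $W(\mu):=\max_i\W_p(\mu^i,\mu_\star^i)$. On each block, fix a point $o$, let $V:=1+\sd(\cdot,o)^p$, and put $\|\sigma\|_V:=\int V\dd|\sigma|$. We use the bound $\W_p^p(\nu,\nu')\le2^{p-1}\|\nu-\nu'\|_V$ \cite[Theorem 6.15]{Villani}. Let $\HH_i:=L^2(\mu_\star^i)$ and $\HH:=\bigoplus_i\HH_i$, with norm $\|\cdot\|$ and coordinate projections $\Pi_i$.

For a probability measure $\nu=w\mu_\star^i$, define
\[
u(\nu):=2(\sqrt w-1),\qquad \st(\nu):=\Bigl(\int V\,(w-24)_+\dd\mu_\star^i\Bigr)^{1/2}.
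\]
The first is a Hellinger coordinate, and the second measures mass placed where $\mu_\star^i$ has little. We have
\begin{equation}\label{eq:elem}
w-1=u+\tfrac14u^2,\qquad (w-4)_+\le u^2\le\min(u^2,12|u|)+8(w-24)_+ ,
\end{equation}
where the last bound follows by separating $w\le48$ from $w>48$. In particular, $\int u\dd\mu_\star^i=-\|u\|^2/4$. For $\mu\in\Q$, put
\[
u(\mu):=(u(\mu^i))_i\in\HH,\qquad\st(\mu):=\max_i\st(\mu^i),\qquad\sr(\mu):=\|u(\mu)\|+\st(\mu).
\]
Constants denoted by $C$ may change from line to line.

\subsection{Linearisation of the optimality maps}\label{sec:lin}

We replace \eqref{eq:FS} and \eqref{eq:TI} by two qualitative conditions.

\begin{definition*}[Hellinger-smoothness]
The map $T_i$ is Hellinger-smooth if, for some $\varepsilon>0$, it is defined on $\{W<\varepsilon\}$ and the family
\[
\bigl\{u(T_i\mu)/W(\mu):0<W(\mu)<\varepsilon\bigr\}
\]
is relatively compact in $L^2(\mu_\star^i)$ and bounded in $L^2(V\mu_\star^i)$.
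\end{definition*}

\begin{definition*}[Transportation-variance inequality]
The factor $\mu_\star^i$ satisfies a transportation-variance inequality if $V\in L^2(\mu_\star^i)$ and $\W_p^2(\nu,\mu_\star^i)\le C\chi^2(\nu\parallel\mu_\star^i)$ for all $\nu$.
\end{definition*}

We call $\mu_\star$ \emph{regular} if both conditions hold in every block. Lemma~\ref{lem:hyp} gives sufficient conditions. For a bounded centred $a\in\HH_j$ and $i\neq j$, let $K_{ij}a$ be the centred version of $x\mapsto-\int f(x,y)a(y^j)\mu_\star^{-i}(\mathrm{d}y)$, in agreement with \eqref{eq:K}. We let $K_{ij}$ vanish on constants.

\begin{proposition}\label{prop:lin}
Let $\mu_\star$ be regular. Then $K$ extends to a compact self-adjoint operator on $\HH$, and the following hold.
\begin{itemize}
\item[(a)] If $W(\mu)$ is small, then $\|u(T_i\mu)\|+\st(T_i\mu)\le CW(\mu)$. If $\st(\nu)^2\le1/2$, then $\W_p(\nu,\mu_\star^i)\le C(\|u(\nu)\|+\st(\nu))$.
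\item[(b)] $\|u(T_i\mu)-\Pi_iKu(\mu)\|=o(\sr(\mu))$ as $\sr(\mu)\to0$.
\item[(c)] $\st(T_i\mu)\le C\|u(\mu)\|+o(\sr(\mu))$ as $\sr(\mu)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: proof of (a).} The first bound follows from Hellinger-smoothness and \eqref{eq:elem}. For the second, write $\nu=w\mu_\star^i$ as
\begin{equation}\label{eq:split}
\nu=(1-m)\bar\nu+\xi,\qquad \xi:=(w-24)_+\mu_\star^i,\qquad\bar\nu:=\frac{w\wedge24}{1-m}\,\mu_\star^i,
\end{equation}
where $m\le\st(\nu)^2$ is the mass of $\xi$. Since $|w\wedge24-1|\le3|u(\nu)|$, we have $\chi^2(\bar\nu\parallel\mu_\star^i)\le36\|u(\nu)\|^2$. The transportation-variance inequality and the independent coupling give, respectively,
\begin{equation}\label{eq:parts}
\W_p(\bar\nu,\mu_\star^i)\le C\|u(\nu)\|,\qquad m\,\W_p^p(\xi/m,\mu_\star^i)\le C\st(\nu)^2 .
\end{equation}
The claim follows from convexity of $\W_p^p$, because $\st(\nu)^2\le\st(\nu)^p$.

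\emph{Step 2: a multilinear expansion.} Fix $i$. Convergence in probability refers to $\mu_\star^i$ or $\mu_\star^i\otimes\mu_\star^i$. Let $S$ be a nonempty set of blocks other than $i$, and let $\sigma^j$, $j\in S$, be absolutely continuous signed measures of mass zero with $\|\sigma^j\|_V<\infty$. Define $B_S(\sigma)$ as the right side of \eqref{eq:update} with $\mu^j$ replaced by $\sigma^j$ for $j\in S$ and by $\mu_\star^j$ otherwise. We claim that $B_S$ is well defined and that
\begin{equation}\label{eq:multi}
B_S(\sigma)\to0\ \text{in probability as}\ \prod_{j\in S}\|\sigma^j\|_V\to0 .
\end{equation}
By multilinearity we may rescale so that all the norms equal a small number $s$. Let $m_j\le s$ be the common mass of the Jordan components $\sigma^j_\pm$, and put $\nu^j_\pm:=(1-m_j)\mu_\star^j+\sigma^j_\pm$. These are probability measures, $\sigma^j=\nu^j_+-\nu^j_-$, and $\W_p(\nu^j_\pm,\mu_\star^j)\le Cs^{1/p}$. Thus $B_S(\sigma)$ is an alternating sum of $2^{|S|}$ terms $\Delta\log(\mathrm{d}T_i\nu/\mathrm{d}\mu_\star^i)$ with $W(\nu)\le Cs^{1/p}$. Each term is defined, and it tends to zero in probability by (a). This proves the claim. Expanding the product measure in \eqref{eq:update} gives
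\begin{equation}\label{eq:expand}
\Delta\log\frac{\mathrm{d}T_i\mu}{\mathrm{d}\mu_\star^i}=\sum_{S\ne\emptyset}B_S\bigl((\mu^j-\mu_\star^j)_{j\in S}\bigr).
\end{equation}

\emph{Step 3: compactness of $K$.} Suppose that $r_n\downarrow0$ and $W(\mu_n)\le Cr_n$. By Hellinger-smoothness, the functions $v_n:=u(T_i\mu_n)/r_n$ lie in a compact subset of $\HH_i$ that depends only on $C$. Their means tend to zero. Since $\log(\mathrm{d}T_i\mu_n/\mathrm{d}\mu_\star^i)=2\log(1+r_nv_n/2)$,
\begin{equation}\label{eq:log}
\Delta v_n-\frac1{r_n}\Delta\log\frac{\mathrm{d}T_i\mu_n}{\mathrm{d}\mu_\star^i}\to0\quad\text{in probability}.
\end{equation}
Take a bounded centred $a\in\HH_j$ with $\|a\|\le1$. Let $\mu_n^j=(1+r_na)\mu_\star^j$, with the other factors at the fixed point. Then $W(\mu_n)\le Cr_n$ with $C$ independent of $a$, and \eqref{eq:log} says that $\Delta v_n\to\Delta K_{ij}a$. Every limit point of $(v_n)$ therefore equals $K_{ij}a$. So all these functions $K_{ij}a$ lie in one compact set, and $K_{ij}$ has a compact extension. Symmetry follows from \eqref{eq:K}. As $\|a\mu_\star^j\|_V\le\|V\|\|a\|$, \eqref{eq:multi} extends the identity $B_{\{j\}}(a\mu_\star^j)=\Delta K_{ij}a$ to all centred $a\in\HH_j$.

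\emph{Step 4: proof of (b).} Let $r_n:=\sr(\mu_n)\to0$ with $r_n>0$, and let $u_n:=u(\mu_n)$. By \eqref{eq:elem}, for every $b>0$,
\[
\int V(u_n^j)^2\dd\mu_\star^j\le br_n^2+12\|V\mathbf 1_{V>b}\|\,r_n+8r_n^2 .
\]
The left side is thus $o(r_n)$. If $\bar u_n^j$ is the centred version of $u_n^j$, it follows that
\[
\|\mu_n^j-\mu_\star^j-\bar u_n^j\mu_\star^j\|_V=o(r_n),\qquad\|\mu_n^j-\mu_\star^j\|_V=O(r_n).
\]
Divide \eqref{eq:expand} by $r_n$. By \eqref{eq:multi}, the terms with $|S|\ge2$ vanish in probability, and the term $S=\{j\}$ differs from $\Delta K_{ij}u_n^j/r_n$ by a vanishing quantity. By (a), Step 3 applies. Hence $y_n:=v_n-\Pi_iKu_n/r_n$ satisfies $\Delta y_n\to0$ in probability. The sequence $(y_n)$ is relatively compact and its means tend to zero, so its only limit point is $0$.

\emph{Step 5: proof of (c).} Put $s:=\sr(\mu)>0$. Split each factor as $\mu^j=(1-m_j)\bar\mu^j+\xi^j$, as in \eqref{eq:split}, and rewrite this as
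\[
\mu^j=(1-s)\bar\mu^j+s\nu^j,\qquad\nu^j:=(1-m_j/s)\bar\mu^j+\xi^j/s .
\]
Since $m_j\le s^2$, each $\nu^j$ is a probability measure for small $s$. By \eqref{eq:parts}, $\W_p^p(\nu^j,\mu_\star^j)\le Cs$.

For a set $S$ of blocks other than $i$, apply $T_i$ to the product with factors $\nu^j$ on $S$ and $\bar\mu^j$ elsewhere, and let $w_S$ be the density of the result relative to $\mu_\star^i$. By \eqref{eq:update},
\[
w:=\frac{\mathrm{d}T_i\mu}{\mathrm{d}\mu_\star^i}=\frac1Z\prod_Sw_S^{\theta_S},\qquad\theta_S:=s^{|S|}(1-s)^{M-1-|S|},
\]
for a constant $Z$. As $s\to0$, both $w$ and the $w_S$ tend to $1$ in probability, so $Z\to1$.

Let $\theta:=1-\theta_\emptyset\le Ms$ and $\hat w:=\max_{S\ne\emptyset}w_S$. According to whether or not $\hat w\le e^{1/\theta}w_\emptyset$, the quantity $w_\emptyset^{1-\theta}\hat w^\theta$ is at most $ew_\emptyset$ or at most $e^{1-1/\theta}\hat w$. Once $Z\ge1/2$, we get $w\le6w_\emptyset+6e^{-1/\theta}\hat w$. Hellinger-smoothness bounds $\int V\hat w\dd\mu_\star^i$, and with \eqref{eq:elem} it gives
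\[
\st(T_i\mu)^2\le6\int V(w_\emptyset-4)_+\dd\mu_\star^i+Ce^{-1/\theta}\le CW(\bar\mu)^2+Ce^{-1/(Ms)} .
\]
Finally, $W(\bar\mu)\le C\|u(\mu)\|$ by \eqref{eq:parts}.
\end{proof}

Part (c) is what makes $p=2$ accessible: outlying mass may be created by the bulk, but it cannot reproduce itself at first order.

\subsection{Local Wasserstein convergence}\label{sec:local}

Let $A:=I-K$, so that $\kappa=\min\operatorname{spec}A$. Since $K$ vanishes on constants, $\kappa\le1$. The linearised update of block $i$ is $P_i:=I-\Pi_iA$. The linearised sweep is
\[
G:=P_M\cdots P_1=(I-K_L)^{-1}K_U,
\]
where $K_L$ and $K_U$ are the lower and upper block-triangular parts of $K$. With $I_1,I_2,\dots$ independent uniform indices, define
\[
\rho_{\rm par}:=\|K\|,\qquad\rho_{\rm seq}:=\rho(G),\qquad\rho_{\rm ran}:=\lim_{k\to\infty}\Bigl(\sup_{\|a\|\le1}\E\|P_{I_k}\cdots P_{I_1}a\|\Bigr)^{1/k}.
\]
The limit exists by submultiplicativity. When $\kappa>0$, we write $\|a\|_A^2:=\langle a,Aa\rangle$.

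\begin{definition*}[Local convergence]
The sequential or parallel algorithm converges locally at rate $q\in(0,1)$ if there are $C,\varepsilon>0$ such that, whenever $W(\mu_0)<\varepsilon$, all iterates are defined and $W(\mu_k)\le Cq^kW(\mu_0)$ for all $k$. For the random scan, we require $\E W(\mu_k)\le Cq^k\sr(\mu_0)$ whenever $\sr(\mu_0)<\varepsilon$.
\end{definition*}

By Proposition~\ref{prop:lin}(a), a sequential or parallel iteration near $\mu_\star$ satisfies
\begin{equation}\label{eq:sweep}
\sr(\mu_{k+1})\le CW(\mu_k).
\end{equation}
The random-scan definition therefore covers every start in a small Wasserstein ball, at the cost of one initial sweep.

\begin{theorem}[Exact thresholds and rates]\label{thm:local}
Let $p\in[1,2]$ and assume the following for every $i$.
\begin{itemize}
\item The map $T_i$ is Hellinger-smooth.
\item The factor $\mu_\star^i$ satisfies a transportation-variance inequality.
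\end{itemize}
For any of the three algorithms, let $\rho_\bullet$ be the corresponding number $\rho_{\rm par}$, $\rho_{\rm seq}$ or $\rho_{\rm ran}$. The algorithm converges locally at every rate $q\in(\rho_\bullet,1)$ and at no rate $q<\rho_\bullet$. Moreover,
\[
\rho_{\rm seq}<1\iff\kappa>0\iff\rho_{\rm ran}<1,
\]
and in that case
\begin{equation}\label{eq:rates}
\rho_{\rm seq}^2\le\|G\|_A^2\le\frac{\|K_U\|^2}{\|K_U\|^2+\kappa},\qquad1-\frac\kappa M\le\rho_{\rm ran}\le\sqrt{1-\frac\kappa M}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the linear iterations.} We follow the Ostrowski--Reich argument. Let $\mathcal E(a):=\langle a,Aa\rangle$. Since $\Pi_iA\Pi_i=\Pi_i$,
\begin{equation}\label{eq:energy}
\mathcal E(P_ia+e)=\mathcal E(a)-\|\Pi_iAa\|^2+\|e\|^2\qquad(e\in\HH_i).
\end{equation}
Summing over a sweep gives $\mathcal E(a)-\mathcal E(Ga)=\|a-Ga\|^2$. If $\rho(G)<1$, telescoping gives $\mathcal E(a)\ge\|(I-G)a\|^2$. As $I-G$ is invertible, $\kappa>0$. Conversely, let $\kappa>0$. Since $AGa=K_U(a-Ga)$,
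\[
\kappa\,\mathcal E(Ga)\le\|AGa\|^2\le\|K_U\|^2\bigl(\mathcal E(a)-\mathcal E(Ga)\bigr),
\]
which is the first bound in \eqref{eq:rates}.

For the random scan, $\E P_{I_1}=I-A/M$. Jensen's inequality gives $\rho_{\rm ran}\ge1-\kappa/M$, whatever the sign of $\kappa$. If $\kappa>0$, then $\E\mathcal E(P_{I_1}a)=\mathcal E(a)-\|Aa\|^2/M\le(1-\kappa/M)\mathcal E(a)$, which gives the upper bound.

\emph{Step 2: every rate $q\in(\rho_\bullet,1)$ is achieved.} Given $\eta\in(0,1]$, choose $\delta\in(0,1]$ with $C\delta\le\eta/2$, where $C$ is the constant in Proposition~\ref{prop:lin}(c). Put $N(\mu):=\|u(\mu)\|+\delta\st(\mu)$, so that $\delta\sr\le N\le\sr$. By parts (b) and (c), there is $r_0>0$ such that
\begin{equation}\label{eq:onestep}
\|u(T_i\mu)-\Pi_iKu(\mu)\|+\delta\st(T_i\mu)\le\eta N(\mu)\qquad\text{if }N(\mu)\le r_0 .
\end{equation}
Apply this over $n$ iterations. We obtain a constant $C_n$, depending only on $n$, $M$ and $\|K\|$, with the following property. If $N(\mu_k)\le r_0/C_n$, then $N\le C_nN(\mu_k)$ during the next $n$ iterations, and
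\begin{equation}\label{eq:nstep}
N(\mu_{k+n})\le\|\Gamma_nu(\mu_k)\|+(C_n\eta+\mathbf 1_{E_n})N(\mu_k).
\end{equation}
Here $\Gamma_n$ is $K^n$, $G^n$ or $P_{I_{k+n}}\cdots P_{I_{k+1}}$, and $E_n$ is the event that some block is not updated. This event is empty for the deterministic algorithms. For the random scan it has probability at most $M(1-1/M)^n$, and $1-1/M\le\rho_{\rm ran}$.

Choose $n$ so that $\sup_{\|a\|\le1}\E\|\Gamma_na\|+\mathbb P(E_n)\le q^n/2$, and then $\eta$ so that $C_n\eta\le q^n/2$. By \eqref{eq:nstep},
\begin{equation}\label{eq:contract}
\E[N(\mu_{k+n})\mid\mu_k]\le q^nN(\mu_k)\qquad\text{if }N(\mu_k)\le r_0/C_n .
\end{equation}
For the deterministic algorithms, we iterate this bound and conclude from \eqref{eq:sweep} and $W\le C\sr$.

For the random scan, we must also keep every trajectory in the region where \eqref{eq:contract} holds. Here $\kappa>0$, so Lemma~\ref{lem:proj} in the appendix supplies a constant $C_0$. Let $C_1:=2C_0+2$, and require also that $\eta\le1/C_1$ and $N(\mu_0)\le r_0/(C_1C_n)$. Suppose that $N(\mu_l)\le C_1N(\mu_0)$ for all $l\le k$. By \eqref{eq:onestep}, the sequence $u(\mu_l)$ follows the linear updates with errors of norm at most $N(\mu_0)$, and $\delta\st(\mu_{k+1})\le N(\mu_0)$. Lemma~\ref{lem:proj} gives $N(\mu_{k+1})\le(2C_0+1)N(\mu_0)$. By induction, $N(\mu_k)\le C_1N(\mu_0)$ for all $k$ and every sequence of indices, so \eqref{eq:contract} can be iterated.

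\emph{Step 3: no smaller rate is possible.} Suppose that the algorithm converges locally at rate $q$. Let $a\in\HH$ have bounded centred components, and start from $\mu_0^i=(1+sa^i)\mu_\star^i$. As $s\downarrow0$, we have $u(\mu_0)/s\to a$ and, eventually, $\st(\mu_0)=0$. Fix $k$ and the update indices. By Proposition~\ref{prop:lin} and induction, $\sr(\mu_k)=O(s)$ and $u(\mu_k)/s\to a_k$, the $k$th linear iterate of $a$.

For the deterministic algorithms, \eqref{eq:sweep} now gives $\|a_{k+1}\|\le Cq^k\|a\|$, with $C$ independent of $a$ and $k$. This extends to all $a\in\HH$ by density, since $K$ and $G$ vanish on constants. Hence $\rho_\bullet\le q$.

For the random scan, apply Proposition~\ref{prop:lin}(a) and (b) to each $T_i\mu_k$. In the same way, we get $\E\|Ka_k\|\le Cq^k\|a\|$ for all $a\in\HH$. Since
\[
\E\|a_{k+1}^i\|=(1-1/M)\,\E\|a_k^i\|+M^{-1}\E\|\Pi_iKa_k\|,
\]
we have $\rho_{\rm ran}\le\max(q,1-1/M)$. Finally, $q\ge1-1/M$, because a perturbed block is left untouched for $k$ iterations with probability $(1-1/M)^k$.
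\end{proof}

\begin{remark}[Two blocks]
For $M=2$, the sequential rate is $\|K_{12}\|^2$, where $\|K_{12}\|$ is the supremum of $\E_{\mu_\star}[f\,v(X^1)a(X^2)]$ over bounded centred $v,a$ of unit variance. This replaces the bound $L_{12}L_{21}/(\lambda_1\lambda_2)$ of \cite[Theorem 1]{CCP}.
\end{remark}

\begin{remark}[Comparison of the rates]
The exact rates depend neither on $p$ nor on the metrics. Since no smaller rate is possible, they are at most those of \cite{CCP} whenever both results apply. The threshold $\kappa>0$ is the same for every ordering of the blocks. The parallel algorithm additionally needs $\lambda_{\min}(K)>-1$.
\end{remark}

\subsection{Dimension-free contraction}\label{sec:explicit}

In this section and the next, $p=1$ and $\WW(\mu,\nu)^2:=\sum_i\W_1^2(\mu^i,\nu^i)$.

\begin{definition*}[Cross-Lipschitz potential]
Let $L$ be a nonnegative symmetric matrix with zero diagonal. The potential $f$ is cross-Lipschitz with constants $L$ if, for $i\ne j$, $x,x'\in\X^i$, $y,y'\in\X^j$, and any fixed values of the other coordinates,
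\[
|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L_{ij}\,\sd(x,x')\,\sd(y,y').
\]
We write $\Lambda$ for the operator norm of $L$.
\end{definition*}

For smooth $f$ this bounds only the mixed second derivatives. Changing one factor at a time and using Kantorovich duality gives
\begin{equation}\label{eq:lip}
\lip\Bigl(\log\frac{\mathrm{d}T_i\mu}{\mathrm{d}T_i\nu}\Bigr)\le\sum_jL_{ij}\W_1(\mu^j,\nu^j).
\end{equation}

We also recall a consequence of the transportation-information inequality; see \cite{GLWY}. If $\gamma$ satisfies it with constant $\lambda$, then
\begin{equation}\label{eq:subg}
\int e^g\dd\gamma\le e^{\lip(g)^2/(2\lambda)}\qquad\text{for centred Lipschitz }g .
\end{equation}
Indeed, for bounded $g$ and $\gamma_s\propto e^{sg}\gamma$, the derivative of $\log\int e^{sg}\dd\gamma$ is at most $\lip(g)\W_1(\gamma_s,\gamma)\le s\lip(g)^2/\lambda$. Truncation gives the general case. By \cite{BG}, \eqref{eq:subg} is equivalent to $\lambda\W_1^2(\cdot,\gamma)\le2\KL(\cdot\parallel\gamma)$.

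Under \eqref{eq:TI}, multiplying the $i$th metric by $\sqrt{\lambda_i}$ turns each $\lambda_i$ into $1$ and turns $\Lambda$ into $\rho(R)$. The next theorem uses this normalisation.

\begin{theorem}[Explicit contraction]\label{thm:explicit}
Assume the following.
\begin{itemize}
\item The potential $f$ is cross-Lipschitz.
\item For every $i$, $\int e^g\dd\mu_\star^i\le e^{\lip(g)^2/2}$ for all centred $g$ with $\lip(g)\le1$.
\end{itemize}
Let $a_k:=(\mathrm{d}\mu_k^i/\mathrm{d}\mu_\star^i-1)_i$; then $\WW(\mu_k,\mu_\star)\le\|a_k\|$. Suppose that $\kappa>0$, $a_k\in\HH$, and
\[
\omega:=15\Lambda(1+\Lambda)\|a_k\|_A/\kappa\le1 .
\]
Then the sequential, parallel and random-scan algorithms satisfy, respectively,
\begin{align*}
\|a_{k+1}\|_A&\le(\|G\|_A+\omega)\|a_k\|_A,\qquad\text{where }\|G\|_A\le\Lambda/\sqrt{\Lambda^2+\kappa},\\
\|a_{k+1}\|&\le\bigl(\|K\|+5\Lambda(1+\Lambda)\|a_k\|\bigr)\|a_k\|,\\
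\E\bigl[\|a_{k+1}\|_A^2\mid\mu_k\bigr]&\le\bigl(1-(\kappa-\omega^2)/M\bigr)\|a_k\|_A^2 .
\end{align*}
In particular, if $q<1$ and $15\Lambda(1+\Lambda)\|a_0\|_A\le\kappa(q-\|G\|_A)$, then sequential CAVI satisfies $\WW(\mu_k,\mu_\star)\le\kappa^{-1/2}q^k\|a_0\|_A$ for all $k$.
\end{theorem}

\begin{proof}
The fixed point is regular by Lemma~\ref{lem:hyp}(c). Expanding the second assumption gives $\var(g)\le\lip(g)^2$, so $\W_1(\mu^j,\mu_\star^j)\le\|a^j\|$ when $\mu^j=(1+a^j)\mu_\star^j$. It follows that $\|K_{ij}a^j\|\le\lip(K_{ij}a^j)\le L_{ij}\|a^j\|$. Thus $\|K_U\|\le\Lambda$, and \eqref{eq:rates} gives the bound on $\|G\|_A$.

\emph{One update.} Suppose that $\Lambda\|a\|\le1/2$, and let $\ell_i:=\sum_jL_{ij}\|a^j\|\le\Lambda\|a\|$. We claim that $e_i:=\mathrm{d}T_i\mu/\mathrm{d}\mu_\star^i-1-\Pi_iKa$ satisfies
\begin{equation}\label{eq:err}
\|e_i\|\le5(1+\Lambda)\|a\|\,\ell_i .
\end{equation}
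Write $T_i\mu=Z^{-1}e^g\mu_\star^i$ with $g$ centred. By \eqref{eq:lip}, $\lip(g)\le\ell_i$; we may assume $\ell_i>0$. By telescoping, $\Delta(g-\Pi_iKa)$ is the right side of \eqref{eq:update} with $\mu^{-i}$ replaced by
\[
\sum_{j\ne i}(\mu^{<j}-\mu_\star^{<j})\otimes(\mu^j-\mu_\star^j)\otimes\mu_\star^{>j},
\]
where block $i$ is omitted. By Pinsker's inequality and $\KL\le\chi^2$, the first factor has total variation mass at most $\sqrt2\|a\|$. Hence $\|g-\Pi_iKa\|\le\lip(g-\Pi_iKa)\le\sqrt2\|a\|\ell_i$.

Next let $h:=e^g-1-g$ and $y:=|g|/(2\ell_i)$. Since $2\ell_i\le1$,
\[
0\le h\le4\ell_i^2(e^y-1-y)\le4\ell_i^2(e^y-e^{-y}),
\]
so $\|h\|\le4\ell_i^2(2\sqrt e-2)^{1/2}\le4.6\,\ell_i^2$. Also $0\le Z-1=\int h\dd\mu_\star^i\le e^{\ell_i^2/2}-1\le0.6\,\ell_i^2$. Therefore
\begin{equation}\label{eq:exp}
\|Z^{-1}e^g-1-g\|=Z^{-1}\|h-(Z-1)-(Z-1)g\|\le4.6\,\ell_i^2+0.6\,\ell_i^3\le5\ell_i^2 .
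\end{equation}
Adding the two estimates proves \eqref{eq:err}.

\emph{The three algorithms.} Write $a=a_k$, $E:=\|a\|_A$ and $s:=E\sqrt{2/\kappa}$. As $\omega\le1$, we have $\Lambda s\le1/2$. When all updates have input $a$, \eqref{eq:err} gives
\[
\Bigl(\sum_i\|e_i\|^2\Bigr)^{1/2}\le5\Lambda(1+\Lambda)\|a\|^2\le\omega E .
\]
This proves the parallel bound and, with \eqref{eq:energy}, the random-scan bound.

For a sweep, let $a_{(0)}=a$ and $a_{(i)}=P_ia_{(i-1)}+e_i$ be the intermediate states. Suppose that $\|a_{(l)}\|\le s$ for $l<i$. The vector $z_j:=\max(\|a^j\|,\|a_{(i-1)}^j\|)$ dominates the block norms of the first $i$ inputs, and $|z|^2\le2s^2$. By \eqref{eq:err},
\[
\sum_{l\le i}\|e_l\|^2\le25(1+\Lambda)^2s^2|Lz|^2\le200\Lambda^2(1+\Lambda)^2E^4/\kappa^2\le\omega^2E^2 .
\]
Then \eqref{eq:energy} gives $\|a_{(i)}\|_A^2\le2E^2$, so $\|a_{(i)}\|\le s$ and the induction continues. Finally, $a_{(M)}-Ga$ is the result of the same recursion started at zero. By \eqref{eq:energy}, its $A$-norm is at most $\omega E$.
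\end{proof}

The starting condition can be met from a Wasserstein ball of dimension-free radius. If $\Lambda\WW(\mu,\mu_\star)\le1/2$, then \eqref{eq:lip} and the proof of \eqref{eq:exp} show that one parallel iteration produces $\|a\|\le4\Lambda\WW(\mu,\mu_\star)$.

\subsection{Global Wasserstein convergence}\label{sec:global}

In this section $\X^i=\R^{d_i}$ with Lebesgue measure, $f$ is locally Lipschitz and cross-Lipschitz, and the maps $T_i$ are defined on all of $\Q$. We impose a transportation-information inequality on the whole mean-field problem.

\begin{definition*}[Joint transportation-information inequality]
The fixed point $\mu_\star$ satisfies the joint inequality with constant $\alpha>0$ if
\begin{equation}\label{eq:joint}
\alpha^2\,\WW(\mu,\mu_\star)^2\le\iota(\mu)^2:=\sum_i\I(\mu^i\parallel T_i\mu)\qquad\text{for all }\mu\in\Q .
\end{equation}
\end{definition*}

\begin{theorem}[Global rates]\label{thm:global}
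Assume \eqref{eq:joint}, and let $\bar F:=F-F(\mu_\star)$. Then $\bar F(\mu)\ge\frac\alpha8\WW(\mu,\mu_\star)^2$ on $\Q$, and the following hold whenever $F(\mu_0)<\infty$.
\begin{itemize}
\item Random-scan CAVI satisfies
\[
\E\bar F(\mu_k)\le\Bigl(1-\frac1M\Bigl(\frac{\alpha}{\alpha+2\Lambda}\Bigr)^2\Bigr)^k\bar F(\mu_0).
\]
\item If the updated factors satisfy $\tau\W_1^2(\cdot,\mu_k^i)\le2\KL(\cdot\parallel\mu_k^i)$ for some $\tau>0$ and all $k\ge1$, then sequential CAVI satisfies
\[
\bar F(\mu_k)\le\Bigl(1-\frac{\tau}{\tau+\Lambda}\Bigl(\frac{\alpha}{\alpha+4\Lambda}\Bigr)^2\Bigr)^k\bar F(\mu_0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: freezing the interaction.} Fix $\mu\in\Q$ and let $h(x):=f(x)+\sum_i\log T_i\mu(x^i)$. By \eqref{eq:update} and the cross-Lipschitz property, the Lipschitz constant of $h$ in $x^i$ is at most $\sum_jL_{ij}\W_1(\delta_{x^j},\mu^j)$. Thus $|h(x)|\le C\sum_{i\ne j}V(x^i)V(x^j)$, so $h$ is integrable under every $\nu\in\Q$, and
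\begin{equation}\label{eq:freeze}
F(\nu)=\sum_i\KL(\nu^i\parallel T_i\mu)+\int h\dd\nu .
\end{equation}
In particular, $F(\mu_\star)<\infty$. Let $\nu_s:=\bigotimes_j((1-s)\mu^j+s\nu^j)$. The function $\int h\dd\nu_s^{-i}$ has Lipschitz constant at most $s\sum_jL_{ij}\W_1(\nu^j,\mu^j)$. Differentiating the polynomial $s\mapsto\int h\dd\nu_s$ gives
\begin{equation}\label{eq:rem}
\Bigl|\int h\dd(\nu-\mu)\Bigr|\le\frac12\sum_{i\ne j}L_{ij}\W_1(\nu^i,\mu^i)\W_1(\nu^j,\mu^j)\le\frac\Lambda2\WW(\mu,\nu)^2 .
\end{equation}
The middle expression vanishes when only one factor changes. So updating block $i$ lowers $F$ by exactly $\KL(\mu^i\parallel T_i\mu)$.

\emph{Step 2: a proximal point.} Let $F(\mu)<\infty$ and $t>0$. The functional $F+\frac t2\WW(\cdot,\mu)^2$ has a minimiser $\nu\in\Q$: it is weakly lower semicontinuous, the sublevel sets of $F$ are weakly compact, and product measures form a weakly closed set. Each $\nu^i$ then minimises $\KL(\cdot\parallel T_i\nu)+\frac t2\W_1^2(\cdot,\mu^i)$.

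Write $T_i\nu=e^{-U}$, where $U$ is locally Lipschitz. For a smooth compactly supported vector field $v$, compare $\nu^i$ with its image under $x\mapsto x+sv(x)$. This moves $\nu^i$ by at most $|s|\|v\|_{L^2(\nu^i)}$ in $\W_1$. Letting $s\to0$ from both sides gives
\[
\Bigl|\int(\nabla U\cdot v-\operatorname{div}v)\dd\nu^i\Bigr|\le t\,\W_1(\nu^i,\mu^i)\|v\|_{L^2(\nu^i)} .
\]
By the Riesz representation theorem, $\I(\nu^i\parallel T_i\nu)\le t^2\W_1^2(\nu^i,\mu^i)$. Now \eqref{eq:joint} gives $\alpha\WW(\nu,\mu_\star)\le t\WW(\nu,\mu)$. By the triangle inequality and minimality,
\begin{equation}\label{eq:prox}
\WW(\mu,\nu)\ge\frac{\alpha}{\alpha+t}\WW(\mu,\mu_\star),\qquad F(\mu)-F(\nu)\ge\frac t2\WW(\mu,\nu)^2 .
\end{equation}
Since $F\ge0$, repeated proximal steps converge to $\mu_\star$ while decreasing $F$. Hence $\mu_\star$ minimises $F$ on $\Q$. Taking $t=\alpha$ in \eqref{eq:prox} now proves the lower bound on $\bar F$.

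\emph{Step 3: from a quadratic model to a rate.} Suppose that $D,b\ge0$ satisfy
\begin{equation}\label{eq:model}
F(\mu)-F(\nu)\le D+\tfrac b2\WW(\mu,\nu)^2\qquad\text{for all }\nu\in\Q .
\end{equation}
Using the proximal point with $t=\alpha+2b$, we get $D\ge\alpha^2\WW(\mu,\mu_\star)^2/(8(\alpha+b))$. Using $\nu=\mu_\star$, we then get
\begin{equation}\label{eq:PL}
\bar F(\mu)\le\Bigl(1+\frac{4b(\alpha+b)}{\alpha^2}\Bigr)D=\Bigl(\frac{\alpha+2b}{\alpha}\Bigr)^2D .
\end{equation}

\emph{Step 4: the algorithms.} By \eqref{eq:freeze} and \eqref{eq:rem}, condition \eqref{eq:model} holds with $D=\sum_i\KL(\mu^i\parallel T_i\mu)$ and $b=\Lambda$. A random update lowers $F$ by $D/M$ on average, which proves the first rate.

A sweep from $\mu$ to $\mu_+$ lowers $F$ by $S:=\sum_i\KL(\mu^i\parallel\mu_+^i)\ge\frac\tau2\WW(\mu,\mu_+)^2$. Replace $T_i\mu$ by $\mu_+^i$ in \eqref{eq:freeze}, and bound the resulting error by \eqref{eq:lip}. This gives
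\begin{align*}
F(\mu)-F(\nu)&\le S+\Lambda\WW(\mu,\mu_+)\WW(\mu,\nu)+\tfrac\Lambda2\WW(\mu,\nu)^2\\
&\le(1+\Lambda/\tau)S+\Lambda\WW(\mu,\nu)^2 .
\end{align*}
The second rate follows from \eqref{eq:PL} with $D=(1+\Lambda/\tau)S$ and $b=2\Lambda$.
\end{proof}

\begin{corollary}[Global characterisation]\label{cor:global}
Suppose that all the measures $T_i\mu$ satisfy a transportation-information inequality with a common constant $\tau>0$. The following are equivalent.
\begin{itemize}
\item The joint inequality \eqref{eq:joint} holds for some $\alpha>0$.
\item There are $C<\infty$ and $q<1$ such that sequential CAVI satisfies $\WW(\mu_k,\mu_\star)\le Cq^k\WW(\mu_0,\mu_\star)$ for all $k$ and all $\mu_0\in\Q$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:lip}, $\tau\W_1(T_i\mu,T_i\nu)\le\Lambda\WW(\mu,\nu)$. With $g=\log(\mathrm{d}T_i\mu/\mathrm{d}\mu_\star^i)$, we also have $\KL(T_i\mu\parallel\mu_\star^i)\le\int g\dd(T_i\mu-\mu_\star^i)\le\lip(g)^2/\tau$. These bounds, with \eqref{eq:freeze} and \eqref{eq:rem} based at $\mu_\star$, give $\bar F(\mu_1)\le C\WW(\mu_0,\mu_\star)^2$. The first statement therefore implies the second, by Theorem~\ref{thm:global} and \eqref{eq:subg}.

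Conversely, choose $k$ with $Cq^k\le1/2$. For every $\nu\in\Q$, the triangle inequality through $T_i\mu_0$ gives
\[
\tau\W_1(T_i\nu,\mu_0^i)\le\Lambda\WW(\nu,\mu_0)+\iota(\mu_0).
\]
Induction over the first $kM$ updates yields $\WW(\mu_k,\mu_0)\le C'\iota(\mu_0)$, with $C'$ independent of $\mu_0$. Hence $\WW(\mu_0,\mu_\star)\le2C'\iota(\mu_0)$.
\end{proof}

\subsection{On the assumptions}\label{sec:hyp}

As usual, $\I(w\gamma\parallel\gamma)=4\int|\nabla\sqrt w|^2\dd\gamma$ if $\sqrt w\in H^1(\gamma)$, and it is infinite otherwise. Cases (a) and (b) below are the continuous and discrete settings of \cite{CCP}, with no restriction on the size of the constants. Different blocks may fall under different cases.

\begin{lemma}\label{lem:hyp}
Block $i$ satisfies both assumptions of Theorem~\ref{thm:local} in each of the following cases.
\begin{itemize}
\item[(a)] The space $\X^i$ is a connected complete Riemannian manifold, possibly with smooth boundary; the density of $\mu_\star^i$ is locally bounded above and away from zero; and \eqref{eq:FS} and \eqref{eq:TI} hold.
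\item[(b)] We have $p=1$; the space $\X^i$ is countable with the discrete metric; and $\operatorname{osc}\log(\mathrm{d}T_i\mu/\mathrm{d}\mu_\star^i)\le CW(\mu)$ near $\mu_\star$.
\item[(c)] We have $p=1$; the potential is cross-Lipschitz; and $\int e^{cV}\dd\mu_\star^i<\infty$ for some $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\gamma=\mu_\star^i$.

(a) Let $v$ be bounded with $\|v\|^2+\|\nabla v\|^2\le1$. The probability measure $\nu\propto(1+v^2)\gamma$ has normalising constant at most $2$ and $\I(\nu\parallel\gamma)\le4$. By \eqref{eq:TI}, $\W_p(\nu,\gamma)\le2/\lambda_i$, so $\int Vv^2\dd\gamma\le C$. By truncation, $H^1(\gamma)$ embeds continuously in $L^2(V\gamma)$. The sublevel sets of $V$ are compact, so Rellich's theorem makes the embedding in $L^2(\gamma)$ compact. Connectedness then gives a Poincar\'e inequality $\var(v)\le C_P\|\nabla v\|^2$.

For $T_i\mu=w\gamma$, we have $\|\sqrt w-1\|^2=2(1-\int\sqrt w\dd\gamma)\le2\var(\sqrt w)$. Hence
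\[
\|u(T_i\mu)\|_{H^1}^2\le(1+2C_P)\,\I(T_i\mu\parallel\gamma)\le CW(\mu)^2,
\]
and the two embeddings give Hellinger-smoothness.

The Poincar\'e inequality gives finite moments of all orders. It is also known to imply the transportation-variance inequality (see \cite{Liu}), by the following argument. Let $Q_s\phi$ be the Hopf--Lax evolution of a bounded Lipschitz function, so that $\partial_sQ_s\phi=-\frac12|\nabla Q_s\phi|^2$ almost everywhere. For a density $w\in L^2(\gamma)$, put $w_s:=w+(1-s)^2(1-w)\ge(1-s)^2$ and $y:=(1-s)\|\nabla Q_s\phi\|$. Then
\[
\frac{\mathrm{d}}{\mathrm{d}s}\int Q_s\phi\;w_s\dd\gamma\le-\tfrac12y^2+2y\sqrt{C_P\var(w)}\le2C_P\var(w).
\]
Integration and Kantorovich duality give $\W_p^2(w\gamma,\gamma)\le\W_2^2(w\gamma,\gamma)\le4C_P\var(w)$.

(b) In this case and the next, the transportation-variance inequality follows from $\W_1(w\gamma,\gamma)\le\|V\|\|w-1\|$. The oscillation bound makes $u(T_i\mu)/W(\mu)$ uniformly bounded. A diagonal argument and dominated convergence give compactness.

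(c) By \eqref{eq:lip}, $T_i\mu=Z^{-1}e^g\gamma$ with $g$ centred and $\lip(g)\le CW(\mu)$. For small $\varepsilon$ and $W(\mu)<\varepsilon$, we get $|g|\le CW(\mu)V$ and $0\le\log Z\le CW(\mu)$. The functions $u(T_i\mu)/W(\mu)$ are therefore equi-Lipschitz on bounded sets and dominated by $CVe^{C\varepsilon V}\in L^2(V\gamma)$. By separability, every sequence of them has a pointwise convergent subsequence, which converges in $L^2(\gamma)$ by domination.
\end{proof}

\begin{remark}[Small interactions]
In the setting of Section~\ref{sec:global}, assume \eqref{eq:TI} and normalise the metrics so that $\lambda_i=1$. By \eqref{eq:lip},
\[
\W_1(\mu^i,\mu_\star^i)\le\I(\mu^i\parallel\mu_\star^i)^{1/2}\le\I(\mu^i\parallel T_i\mu)^{1/2}+\sum_jL_{ij}\W_1(\mu^j,\mu_\star^j).
\]
Thus $\rho(R)<1$ implies \eqref{eq:joint} with $\alpha=1-\rho(R)$.
\end{remark}

\begin{remark}[Log-concavity]
For a smooth $\lambda$-strongly convex $f$, one has $\frac\lambda2\W_2^2(\mu,\mu_\star)\le\bar F(\mu)\le\iota(\mu)^2/(2\lambda)$ \cite{Lacker,AL}. So \eqref{eq:joint} holds with $\alpha=\lambda$. The explicit rates of Theorem~\ref{thm:global} can be slower than those of \cite{CCP} and \cite{LZ} in their respective regimes. The gain is that neither regime is needed, as the next example shows.
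\end{remark}

\section{Applications to statistical physics and Bayesian models}\label{sec:appl}

\paragraph{Ginzburg--Landau model.}
Let $J$ be a symmetric matrix with zero diagonal and entries of either sign. For $g>0$ and $r\in\R$, consider on $\R^M$
\[
f(x)=\sum_i\Bigl(\frac g4x_i^4-\frac r2x_i^2\Bigr)-\frac12x^\intercal Jx+\text{const}.
\]
Let $\nu_h\propto\exp(-gx^4/4+rx^2/2+hx)$, and let $\sigma^2$ be the variance of $\nu_0$. If $\mu$ has mean vector $m$, then $T_i\mu=\nu_{(Jm)_i}$. In particular, $\mu_\star=\nu_0^{\otimes M}$ is a fixed point. Take $p=1$.

\begin{proposition}
Sequential and random-scan CAVI converge locally to $\mu_\star$ at some rate $q<1$ if and only if $\sigma^2\lambda_{\max}(J)<1$. In that case, the global bounds of Theorem~\ref{thm:global} hold with constants $\alpha,\tau,\Lambda$ controlled by $g$, $r$, $\kappa$ and $\rho(|J|)$, where $|J|=(|J_{ij}|)$. Parallel CAVI converges locally at some rate $q<1$ if and only if $\sigma^2\|J\|<1$.
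\end{proposition}

\begin{proof}
Lemma~\ref{lem:hyp}(c) applies with $L=|J|$. We have $K_{ij}a=J_{ij}\langle x_j,a\rangle x_i$, so the nonzero spectrum of $K$ is that of $\sigma^2J$. Theorem~\ref{thm:local} gives the local statements.

Suppose that $\kappa=1-\sigma^2\lambda_{\max}(J)>0$. The site potential is a bounded perturbation of a strongly convex function. By the Bakry--\'Emery and Holley--Stroock criteria, the $\nu_h$ satisfy a logarithmic Sobolev inequality uniformly in $h$. They therefore satisfy a transportation-information inequality with a common constant $\tau=\tau(g,r)$ \cite{GLWY}. By the GHS inequality for even potentials whose derivative is convex on $[0,\infty)$ \cite{EMN}, the variance of $\nu_h$ is largest at $h=0$.

The mean vector of $\bigotimes_iT_i\mu$ is thus $DJm$ for some diagonal matrix $0\preceq D\preceq\sigma^2I$, and $|(I-DJ)m|\le\iota(\mu)/\tau$. The identity
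\[
(I-DJ)^{-1}=I+D^{1/2}(I-D^{1/2}JD^{1/2})^{-1}D^{1/2}J
\]
gives $|m|\le(1+\sigma^2\|J\|/\kappa)\,\iota(\mu)/\tau$. Since $\tau\WW(\mu,\mu_\star)\le\iota(\mu)+|Jm|$, the joint inequality follows.
\end{proof}

To compare with $\rho(R)<1$, fix $r>0$ and let $g\downarrow0$. The wells lie at $\pm x_0$ with $x_0^2=r/g$, and $\sigma^2\sim r/g$. The exact threshold for $\lambda_{\max}(J)$ is therefore asymptotic to $g/r$.

Now let $\psi(x)$ be $2x/x_0$ clipped to $[-1,1]$, and test \eqref{eq:TI} on $(1+\psi/2)\nu_0$. This measure has mean asymptotic to $x_0/2$. Its Fisher information is at most $2x_0^{-2}\nu_0(|x|\le x_0/2)$, which is exponentially small in $1/g$. Hence $\lambda_i\le e^{-c/g}$ for some $c>0$. Translating one factor shows that \eqref{eq:FS} forces $L_{ij}\ge|J_{ij}|$. Even with optimal constants, the condition $\rho(R)<1$ in the Euclidean metric therefore requires $\rho(|J|)<e^{-c/g}$.

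\paragraph{Planar rotators.}
Let each $\X^i$ be the circle and $f=-\sum_{i<j}J_{ij}\Phi(x_i-x_j)+\text{const}$, with $\Phi$ even and $C^2$. The updates need not lie in a finite-dimensional family. The uniform distribution is a regular fixed point, and $K_{ij}$ acts on centred functions as convolution with $J_{ij}\Phi$. Sequential and random-scan CAVI converge to it locally at an exponential rate exactly when $\theta\hat\Phi(l)<1$ for every eigenvalue $\theta$ of $J$ and every Fourier mode $l\ne0$.

\paragraph{Probit regression.}
With design matrix $X\ne0$ and Gaussian prior precision $Q_0$, the latent vector $z$ and the coefficients $\beta$ interact through $-z^\intercal X\beta$. The fixed-point factor for $\beta$ is Gaussian with precision $Q=Q_0+X^\intercal X$. The factor for $z$ is a product of truncated unit-variance Gaussians, so its covariance satisfies $\Sigma\prec I$. Lemma~\ref{lem:hyp}(c) applies, and $\|K_{12}\|=\|\Sigma^{1/2}XQ^{-1/2}\|$. The exact sequential rate is $\lambda_{\max}(Q^{-1}X^\intercal\Sigma X)$, which has the form familiar from the EM algorithm. It is strictly below the bound $\lambda_{\max}(Q^{-1}X^\intercal X)$ of \cite{CCP}.

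\section{Discussion}

Locally, smoothness and curvature are needed only to make the fixed point regular. Their constants play no part in the threshold or the rate, which are determined by the pairwise projections \eqref{eq:K} of the potential. Globally, the joint inequality \eqref{eq:joint} takes the place of the small interaction condition.

We have not treated $p>2$, or the setting of \cite[Theorem 2]{CCP}, where only a composition of two optimality maps is assumed smooth. We also do not claim that the explicit constants in Theorems~\ref{thm:explicit} and~\ref{thm:global} are optimal.

\appendix
\section{Inexact coordinate descent}

The following lemma is a variant, with errors, of Meshulam's theorem on bounded orbits of affine projections. See \cite{BT} for that theorem and its extension to Hilbert spaces. We give a direct proof.

\begin{lemma}\label{lem:proj}
Let $\kappa>0$. There is a constant $C_0$, depending only on $\kappa$, $\|A\|$ and $M$, with the following property. If $a_{k+1}=P_{i_k}a_k+e_k$ for arbitrary indices $i_k$, with $e_k\in\HH_{i_k}$ and $\|e_k\|\le\zeta$, then $\|a_k\|\le C_0(\|a_0\|+\zeta)$ for all $k$.
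\end{lemma}

\begin{proof}
For a set $S$ of blocks, let $\Pi_S:=\sum_{i\in S}\Pi_i$ and $m_S(a):=\min_{h\in\Pi_S\HH}\|a+h\|_A^2$. Minimising the quadratic form gives
\begin{equation}\label{eq:schur}
\|\Pi_SAa\|^2/\|A\|\le m_\emptyset(a)-m_S(a)\le\|\Pi_SAa\|^2/\kappa .
\end{equation}
Set $c_0:=0$ and $c_{s+1}:=c_s+(\|A\|c_s+1)/\kappa$, and define
\[
\Psi(a):=\max_S\bigl\{m_S(a)+c_{|S|}\zeta^2\bigr\}.
\]
We show that $\Psi$ does not increase under a step $a'=P_ia+e$.

Let $S$ attain the maximum at $a'$, and suppose that $i\notin S$. Comparing $S$ with the empty set and using \eqref{eq:schur}, we get $\|\Pi_SAa'\|^2\le\|A\|c_{|S|}\zeta^2$. Also $\Pi_iAa'=e$. By \eqref{eq:schur} again,
\[
m_{S\cup\{i\}}(a')\ge m_\emptyset(a')-(\|A\|c_{|S|}+1)\zeta^2/\kappa\ge m_S(a')-(c_{|S|+1}-c_{|S|})\zeta^2 .
\]
So $S\cup\{i\}$ also attains the maximum, and we may assume that $i\in S$. Since $a'-a\in\HH_i$, we then have $m_S(a')=m_S(a)$, whence $\Psi(a')\le\Psi(a)$. It follows that
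\[
\kappa\|a_k\|^2\le\Psi(a_k)\le\Psi(a_0)\le\|A\|\|a_0\|^2+c_M\zeta^2 .\qedhere
\]
\end{proof}

\end{document}
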